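\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tran}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\fin}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\square$\par\medskip}

\begin{document}
\title{Robust Control via Randomized Scenario Selection:\\ an Exponential Separation from Deterministic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract --
This paper studies the transients that arise in controlling an unknown discrete-time linear plant under bounded disturbances, when no single gain stabilizes the model set. We are given $M$ time-invariant scenarios, each with its own stabilizing linear law, whose weighted impulse responses are bounded by a number $\kappa$. The plant need only lie within distance $(2\kappa)^{-21}$ of some scenario. This resolution depends neither on $M$ nor on the dimensions, so the scenarios may be a cover of a non-convex or disconnected model set, or a random sample from it. We give a randomized controller with the following guarantee, for every such plant chosen independently of the controller's random numbers. With probability at least $1-\beta$, inputs and outputs never exceed the disturbance bound by more than a factor $(\kappa M/\beta)^{O(\log\kappa)}$, and a stabilizing law is in place after $O(\kappa^4\log(\kappa M/\beta))$ steps. Randomization is necessary: in an example with fixed $\kappa$, every deterministic controller suffers a factor $2^{\Omega(M)}$ on some admissible plant. The bounds identify growth rates, and their constants are too large for direct use in design.}

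\section{Introduction}\label{S:intro}
A controller for an uncertain linear plant can respect state and input constraints only if its transients fit inside them. In the scenario approach to Model Predictive Control (MPC), Calafiore and Fagiano \cite{CaFa13} consider a constant unknown parameter that may enter the system matrices in any way, so that the model set may be non-convex or disconnected. Besides stabilizability of each plant, they assume a gain and a convex invariant set common to all plants. This is a strong requirement, because the same set is then invariant for the whole convex hull of the models. Randomization serves in \cite{CaFa13} to make the optimization tractable. We ask what can be guaranteed without a common gain, and whether randomization can then achieve something that no deterministic controller can, whatever its computing power.

Without a common gain, the controller must learn while the plant may be diverging. This is possible for every compact set of stabilizable plants, see \cite{ShHW26} for a recent treatment of the noise-free case. The standard method is to cover the set by $M$ models and to switch among their controllers \cite{Mors97,ABDH00}. The known general bounds on the resulting transient grow exponentially with $M$, since each wrong candidate may amplify the state before it is discarded, see, e.g., \cite{BuFr16,LPLL23}. For a family with $g$ parameters, such bounds are doubly exponential in $g$. The recent dimension-free scheme of \cite{SuJa26} identifies the matching controller in $O(M\log^2M)$ steps. Minimax adaptive control \cite{Rant21} certifies a gain for a given finite list of models through matrix inequalities. Regret logarithmic in the number of models is obtained in \cite{MuHJ25}, under a persistence-of-excitation hypothesis. If no models are used, the cost is exponential in the dimension of the plant, even for randomized controllers \cite{ChHa21}.

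We show that, for fixed conditioning $\kappa$ of the individual scenarios, a randomized controller needs $O(\log M)$ probing steps and a transient polynomial in $M$ (Theorem~\ref{T:main}). The essential point is that the plant may differ from the nearest scenario by an amount that depends on $\kappa$ but \emph{not on $M$}. Treating the mismatch as one more disturbance would not give this, since the mismatch would then have to be smaller than the reciprocal of the transient gain. In fact, no deterministic controller can give it (Theorem~\ref{T:lower}). For fixed $\kappa\ge8$ and fixed confidence, the worst-case transient is thus $M^{\Theta(1)}$ with randomization and $2^{\Theta(M)}$ without. For Lipschitz families with $g$ parameters, the bound is singly exponential in $g$, independently of the numbers of states and inputs. To the best of our knowledge, the separation and the polynomial bound at fixed resolution are new.

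Several ingredients are borrowed. We use the factorization description of feedback loops \cite{Vidy85}, geometrically growing probing inputs \cite{ChHa21}, and continuation in a discount factor \cite{Lamp20,PeUS21}. Selecting a model with one test per pair of candidates is the minimum distance method of \cite{Yatr85}. The lower bound adapts the reason why $\ell_2$ instance optimality in compressed sensing holds in probability but not uniformly \cite{CoDD09}. Unlike \cite{CaFa13}, we do not optimize a cost, and our number of scenarios grows with the covering number of the model set. Constraints are guaranteed when they exceed the initial state and the disturbances by the transient factor.

\section{Problem formulation}\label{S:problem}
The model of \cite{CaFa13} is
\begin{equation}\label{E:ss}
x_{t+1}=A(\theta)x_t+B(\theta)u_t+B_\gamma(\theta)\gamma_t,
\end{equation}
with $\theta\in\Theta$ constant and unknown. We work with an input-output description that contains (\ref{E:ss}). Let $\xi_t=(y_t,u_t)\in\bR^n\times\bR^m$, $t\ge0$, collect the measured output and the input. Vector norms are Euclidean and matrix norms are spectral. For a causal linear operator $F$ and $\rho\in(0,1]$, write
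\[
(F\xi)_t=\sum_{k=0}^tF_{t,k}\,\xi_{t-k},\qquad
\|F\|_\rho\doteq\sum_{k\ge0}\rho^k\sup_{t\ge k}\|F_{t,k}\|,\qquad \|F\|\doteq\|F\|_1 .
\]
If $F$ is time-invariant, we write $F_k$ for $F_{t,k}$. The norm $\|\cdot\|_\rho$ is submultiplicative and increases with $\rho$. By Young's convolution inequality, it bounds both the $\ell_\infty$ gain and the $\ell_2$ gain from $(\rho^t\xi_t)_t$ to $(\rho^t(F\xi)_t)_t$. If all $F_{t,0}$ are invertible, then $F$ has a unique causal inverse, possibly of infinite norm.

A \emph{plant} is a causal linear operator $L$ with $L_{t,0}=[I\;\;0]$. It produces $y_t$ from the past signals and from a disturbance $w_t$ through
\begin{equation}\label{E:plant}
(L\xi)_t=w_t .
\end{equation}
A \emph{linear law} is a causal time-invariant operator $C$ whose coefficient $C_0$ has the form $[\,*\;\;I]$. Given a control correction $v_t$, it produces $u_t$ through $(C\xi)_t=v_t$. The stacked operator $[L;C]$ always has a causal inverse.

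\begin{assumption}\label{A:scen}(Scenarios)
We are given time-invariant plants $L_1,\ldots,L_M$, linear laws $C_1,\ldots,C_M$, and $\kappa\ge2$, such that each $W_j\doteq[L_j;C_j]$ satisfies
\begin{equation}\label{E:kappa}
\sum_{k\ge0}(1+k)\|(W_j)_k\|\le\kappa,\qquad \sum_{k\ge0}(1+k)\|(W_j\inv)_k\|\le\kappa .
\end{equation}
We partition the inverse as $W_j\inv=[S_j\;\;T_j]$.\fin
\end{assumption}

\begin{assumption}\label{A:res}(Resolution)
The actual plant satisfies $\|L-L_\star\|\le\varepsilon\doteq(2\kappa)^{-21}$ for some unknown index $\star\in\{1,\ldots,M\}$. It may be time-varying, but it does not depend on the controller's random numbers.\fin
\end{assumption}

\begin{assumption}\label{A:dist}(Disturbance)
$\|w_t\|\le\bar w$ for all $t$, with $\bar w>0$ known.\fin
\end{assumption}

The law $C_j$ may destabilize the other scenarios, and no separation between scenarios is required. The control problem is to keep $\sup_t\|\xi_t\|/\bar w$ small and to settle on a stabilizing law.

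\begin{remark}\label{R:ss}(State feedback and output feedback)
For (\ref{E:ss}), take $y=x$, $w_0=x_0$ and $w_{t+1}=B_\gamma\gamma_t$, so that $\bar w$ also bounds the initial state. Let $\lambda$ be the unit delay and $K$ a stabilizing gain. Then $L=[I-\lambda A\;\;-\lambda B]$, $C=[-K\;\;I]$, and
\[
[L;C]\inv=\begin{bmatrix}I\\K\end{bmatrix}\big(I-\lambda(A+BK)\big)\inv[I\;\;\lambda B]+\begin{bmatrix}0&0\\0&I\end{bmatrix}.
\]
If $\|A\|,\|B\|,\|K\|\le b$ and $\|(A+BK)^k\|\le b(1-1/b)^k$, with $b>1$, then (\ref{E:kappa}) holds with $\kappa=7b^5$. The distance between two such plants is $\|[A-A'\;\;B-B']\|$. If only $y=Hx$ is measured, let $\hat x$ be the state of a stable one-step-ahead observer, and take $L\xi=y-H\hat x$, $C\xi=u-K\hat x$. Then (\ref{E:kappa}) again holds for a finite $\kappa$.\fin
\end{remark}

\section{The Finite-Horizon Scenario Selection Problem}\label{S:select}
The controller draws, once and for all, a \emph{seed} $\omega=(\omega_0,\ldots,\omega_{R-1})$ of independent standard Gaussian vectors in $\bR^{M^2}$. The integer $R$ is chosen in Section~\ref{S:scheme}. Suppose that a starting time $t_0$, an integer window $D\ge1$ and a current scenario $j$ are given. We describe an experiment of $2DR$ steps that returns a new scenario. Set $\rho\doteq(4\kappa^4)^{-1/D}$.

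For each $h$, write $[L_h;C_j]\inv=[X_h\;\;Y_h]$. If the plant were scenario $h$, then $L_iY_h$ would map the correction $v$ to the residual $L_i\xi$ of scenario $i$. For each ordered pair $(i,h)$, choose a lag $k_{ih}\in\{0,\ldots,2D-1\}$ and unit vectors $a_{ih},b_{ih}$ such that
\begin{equation}\label{E:test}
a_{ih}\tran(L_iY_h)_{k_{ih}}b_{ih}=\max_{k<2D}\|(L_iY_h)_k\| .
\end{equation}
Let $\Pi\in\bR^{m\times M^2}$ be a matrix whose nonzero columns form an orthonormal basis of the span of all the $b_{ih}$. These choices are made by fixed rules, and depend only on $D$, $j$ and the scenarios. Set
\[
s\doteq\max\Big\{\bar w,\ \max_{t<t_0}\|\xi_t\|\Big\},\qquad \alpha\doteq10\kappa^3s/\varepsilon .
\]
For $t_0\le t<t_0+2DR$, apply the law $(C_j\xi)_t=v_t$, where
\begin{equation}\label{E:probe}
v_{t_0+2Dr}=\alpha\rho^{-2Dr}\,\Pi\omega_r,\qquad r=0,\ldots,R-1,
\end{equation}
and $v_t=0$ at all other times. Record the vectors $z_{ih}\in\bR^R$ with entries
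\begin{equation}\label{E:stat}
z_{ih,r}=\alpha\inv\rho^{\,t-t_0}\,a_{ih}\tran(L_i\xi)_t,\qquad t=t_0+2Dr+k_{ih}.
\end{equation}
The experiment returns the smallest index $j^+$ that solves the selection problem
\begin{equation}\label{E:select}
\mathcal{P}(D,j):\qquad\min_{i=1,\ldots,M}\ \max_{h=1,\ldots,M}\|z_{ih}\| .
\end{equation}

\begin{remark}\label{R:why}(Role of randomization)
The probe $\Pi\omega_r$ may have norm of order $M$, so even the residual of scenario $\star$ may be large in norm. However, the component of the probe along any direction fixed in advance is of order one. The unknown mismatch enters each scalar test through such directions only. This is why $\varepsilon$ need not shrink with $M$.\fin
\end{remark}

\subsection{Properties of the selection problem}
Assumptions \ref{A:scen}--\ref{A:dist} hold throughout. Let $E_i\doteq L_iT_\star$. This operator gives the residual of scenario $i$ along the undisturbed trajectories of scenario $\star$. We call scenario $i$ \emph{$D$-accurate} if
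\[
\sum_{k<D}\|(E_i)_k\|\le\frac1{4\kappa^2}.
\]
Since $E_\star=0$, scenario $\star$ is $D$-accurate for all $D$. Since all $L_i$ have the same coefficient at lag zero, $(E_i)_0=(E_\star)_0=0$, so every scenario is $1$-accurate. Moreover, (\ref{E:kappa}) and $1+k+l\le(1+k)(1+l)$ give
\begin{equation}\label{E:Etail}
\sum_{k\ge0}(1+k)\|(E_i)_k\|\le\kappa^2 .
\end{equation}
The first result limits the rate at which the actual loop can diverge under the law of a $D$-accurate scenario. We write $[L;C_j]\inv=[X\;\;Y]$.

\begin{lemma}\label{L:loop}(Discounted closed loop)
Let $j$ be $D$-accurate. Suppose that either $\rho^D=1/(4\kappa^4)$, or $\rho=1$ and $D\ge4\kappa^4$. Then:\\
\textbf{a)} $\|X\|_\rho\le4\kappa^3$, $\ \|Y\|_\rho\le4\kappa$, $\ \|Y-Y_\star\|_\rho\le8\kappa^4\varepsilon$, and $\|L_\star Y\|_\rho\le4\kappa\varepsilon$.\\
\textbf{b)} Let $s\ge\bar w$ bound $\|\xi_t\|$ for $t<t_0$, and let $v$ vanish before $t_0$. If the law $(C_j\xi)_t=v_t$ is applied from time $t_0$, then, as long as it is applied, $\zeta\doteq\xi-Yv$ satisfies
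\[
\rho^{t-t_0}\|\zeta_t\|\le9\kappa^4s,\qquad \rho^{t-t_0}\|(L_i\zeta)_t\|\le10\kappa^5s,\quad i=1,\ldots,M .
\]
\fin
\end{lemma}
\begin{proof}
By (\ref{E:Etail}), the lags $k\ge D$ contribute at most $\rho^D\kappa^2/(1+D)\le1/(4\kappa^2)$ to $\|E_j\|_\rho$, in both cases. Hence $\|E_j\|_\rho\le1/(2\kappa^2)$, and $\|S_jE_jC_\star\|_\rho\le1/2$.

The identity $I=S_\star L_\star+T_\star C_\star$ gives $L_j=L_jS_\star L_\star+E_jC_\star$. Substituting this into $I=S_jL_j+T_jC_j$, we obtain
\[
I-S_jE_jC_\star=[S_jL_jS_\star\;\;T_j]\,[L_\star;C_j].
\]
Therefore $[X_\star\;\;Y_\star]=(I-S_jE_jC_\star)\inv[S_jL_jS_\star\;\;T_j]$, and the Neumann series gives $\|X_\star\|_\rho\le2\kappa^3$, $\|Y_\star\|_\rho\le2\kappa$. With $\Delta\doteq L-L_\star$, we have
\[
[X\;\;Y]=(I+X_\star\Delta)\inv[X_\star\;\;Y_\star],\qquad\|X_\star\Delta\|_\rho\le2\kappa^3\varepsilon\le1/2 .
\]
This proves the first two bounds in a). The other two follow from $Y-Y_\star=-X_\star\Delta Y$ and from $L_\star Y=-\Delta Y$, which holds because $LY=0$.

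For b), by causality we may suppose that the law is applied forever. Split $\xi=\xi^-+\xi^+$, with $\xi^-$ supported on $t<t_0$ and $\xi^+$ on $t\ge t_0$. Then $L\xi^+=w'$ and $C_j\xi^+=v+v'$, where $w'$ and $v'$ vanish before $t_0$ and equal $w-L\xi^-$ and $-C_j\xi^-$ from $t_0$ on. Thus $\|w'_t\|\le(1+\kappa+\varepsilon)s\le2\kappa s$, $\|v'_t\|\le\kappa s$, and
\[
\zeta=\xi^-+Xw'+Yv'.
\]
By a), $\rho^{t-t_0}\|(Xw'+Yv')_t\|\le8\kappa^4s+4\kappa^2s\le9\kappa^4s$ for all $t$. This is the first bound. Applying $L_i$ multiplies it by at most $\kappa$, and $L_i\xi^-$ adds at most $\kappa s$ for $t\ge t_0$. This gives the second.
\end{proof}

Each experiment doubles the window of accuracy, with high probability.

\begin{proposition}\label{P:double}(Finite horizon selection)
Let $D<4\kappa^4$ and let $j$ be $D$-accurate. Then:\\
\textbf{a)} There is a set $\mathcal B(D,j)$ of seeds, of probability at most $2M\kappa^{-R}$, outside which the solution $j^+$ of $\mathcal P(D,j)$ is $2D$-accurate. This set depends neither on the disturbance nor on the signals before $t_0$. If $L$ is time-invariant, it does not depend on $t_0$.\\
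\textbf{b)} Throughout the experiment,
$\|\xi_t\|\le(4\kappa^4)^{2R}\big(9+40\,\varepsilon\inv\max_r\|\omega_r\|\big)\kappa^4s$.\fin
\end{proposition}
\begin{proof}
\textbf{Preliminaries.} Let $\tilde z_{ih}$ be defined as in (\ref{E:stat}), with $Yv$ in place of $\xi$. The factor $\alpha$ cancels, so $\tilde z_{ih}$ is a linear function of $\omega$ that involves neither the disturbance nor the past signals. If $L$ is time-invariant, it does not involve $t_0$ either. Since $\|\Pi\|\le1$, the $\ell_2$ gain bound shows that this linear map has norm at most $\|L_iY\|_\rho$. Set $\mu\doteq\kappa^2\varepsilon\sqrt R$. By Lemma~\ref{L:loop}~b), for every seed and every admissible disturbance,
\begin{equation}\label{E:nuis}
\|z_{ih}-\tilde z_{ih}\|\le10\kappa^5s\sqrt R/\alpha=\mu .
\end{equation}
\textbf{I. The score of scenario $\star$ is small.} By Lemma~\ref{L:loop}~a), the function $\omega\mapsto\|\tilde z_{\star h}\|$ is $4\kappa\varepsilon$-Lipschitz, and its mean is at most $4\kappa\varepsilon\sqrt R$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$ \cite[Theorem 5.6]{BoLM13}. Taking $\tau=\kappa\sqrt R$ and using $4\kappa(1+\kappa)\le8\kappa^2$, we obtain
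\begin{equation}\label{E:good}
\prob\{\|\tilde z_{\star h}\|>8\mu\}\le e^{-\kappa^2R/2}\le\kappa^{-R},\qquad h=1,\ldots,M.
\end{equation}
\textbf{II. The score of an inaccurate scenario is large.} Suppose that $i$ is not $2D$-accurate. From $[L_\star;C_j]T_\star=[0;C_jT_\star]$ we get $T_\star=Y_\star C_jT_\star$, and hence $E_i=(L_iY_\star)(C_jT_\star)$. Since $\|C_jT_\star\|\le\kappa^2$,
\[
\frac1{4\kappa^2}<\sum_{k<2D}\|(E_i)_k\|\le2D\kappa^2\max_{k<2D}\|(L_iY_\star)_k\| .
\]
As $D<4\kappa^4$, the maximum exceeds $1/(32\kappa^8)$. Write $k,a,b$ for $k_{i\star},a_{i\star},b_{i\star}$, and note that $\rho^k\ge\rho^{2D}=1/(16\kappa^8)$.

The entry $\tilde z_{i\star,r}$ depends only on $\omega_0,\ldots,\omega_r$. The coefficient of $\omega_r$ in it is the row vector $\rho^ka\tran(L_iY)_{t,k}\Pi$, with $t=t_0+2Dr+k$. Because $b$ is a unit vector in the range of $\Pi$, the norm of this row is at least
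\begin{align*}
|\rho^ka\tran(L_iY)_{t,k}\,b|&\ge\rho^ka\tran(L_iY_\star)_k\,b-\|L_i(Y-Y_\star)\|_\rho\\
&\ge2^{-9}\kappa^{-16}-8\kappa^5\varepsilon\ \ge\ 2^{-10}\kappa^{-16}\doteq\sigma .
\end{align*}
Given $\omega_0,\ldots,\omega_{r-1}$, the entry $\tilde z_{i\star,r}$ therefore has a density bounded by $1/(\sqrt{2\pi}\sigma)$. For any $\tau>0$, the conditional mean of $\exp(-\tilde z_{i\star,r}^2/(2\tau^2))$ is then at most $\tau/\sigma$. Conditioning successively gives
\[
\mathbb E\exp\big(-\|\tilde z_{i\star}\|^2/(2\tau^2)\big)\le(\tau/\sigma)^R .
\]
With $\tau=10\kappa^2\varepsilon$, Markov's inequality yields
\begin{equation}\label{E:bad}
\prob\{\|\tilde z_{i\star}\|\le10\mu\}\le(\sqrt e\,\tau/\sigma)^R=\big(10\sqrt e\;2^{-11}\kappa^{-3}\big)^R\le\kappa^{-R}.
\end{equation}
\textbf{Proof of statement a).} Let $\mathcal B(D,j)$ be the union of the events in (\ref{E:good}) and (\ref{E:bad}), of which there are at most $2M$. Outside it, (\ref{E:nuis}) shows that the objective of (\ref{E:select}) is at most $9\mu$ at $i=\star$, and exceeds $9\mu$ at every $i$ that is not $2D$-accurate. Hence $j^+$ is $2D$-accurate.\\
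\textbf{Proof of statement b).} By Lemma~\ref{L:loop} and (\ref{E:probe}), $\rho^{t-t_0}\|\xi_t\|\le9\kappa^4s+4\kappa\alpha\max_r\|\omega_r\|$. During the experiment, $\rho^{-(t-t_0)}\le\rho^{-2DR}=(4\kappa^4)^{2R}$.
\end{proof}

\section{Control scheme based on scenario selection}\label{S:scheme}
The amplification in Proposition~\ref{P:double}~b) does not depend on $D$. We can therefore repeat the experiment with doubling windows, until the window covers the settling time of the scenarios.

\begin{algorithm}\label{Alg}(Randomized scenario selection)\\
\textbf{(Initialization)} Choose $\beta\in(0,1)$. Set
\[
J=\lceil\log_2(4\kappa^4)\rceil,\qquad R=\lceil\log_\kappa(4JM^2/\beta)\rceil,
\]
draw the seed $\omega$, and set $t_0=0$, $D=1$, $j=1$.\\
\textbf{1)} Run the experiment of Section~\ref{S:select} and solve $\mathcal P(D,j)$, obtaining $j^+$.\\
\textbf{2)} Set $t_0:=t_0+2DR$, $j:=j^+$ and $D:=2D$. If $D<4\kappa^4$, go to 1).\\
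\textbf{3)} Apply the law $(C_j\xi)_t=0$ for all $t\ge t_0$.\fin
\end{algorithm}

\begin{remark}(Computation)
Each experiment requires $M^2$ impulse responses of length $2D<8\kappa^4$, their leading singular vectors, and the $M$ residuals. For the models of Remark~\ref{R:ss}, the work is polynomial in $M$, $\kappa$, $\log(1/\beta)$ and the dimensions. The laws $C_j$ are designed separately, one per scenario.\fin
\end{remark}

\begin{theorem}\label{T:main}(Properties of randomized scenario selection)
Let Assumptions \ref{A:scen} and \ref{A:res} hold, and let
\[
G\doteq(\kappa M/\beta)^{c\log_2\kappa},
\]
where $c$ is a sufficiently large absolute constant. With probability at least $1-\beta$ over the seed, the closed loop given by Algorithm~\ref{Alg} has the following properties, simultaneously for all disturbances satisfying Assumption~\ref{A:dist}:\\
\textbf{(a)} $\|\xi_t\|\le G\,\bar w$ for all $t\ge0$.\\
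\textbf{(b)} Probing ends in fewer than $16\kappa^4R$ steps. The final law stabilizes the plant, in the sense that $\|[L;C_j]\inv\|<\infty$, and
\[
\limsup_{t\to\infty}\|\xi_t\|\le4\kappa^3\limsup_{t\to\infty}\|w_t\| .
\]
\fin
\end{theorem}
\begin{proof}
\textbf{Preliminaries.} The algorithm runs $J$ experiments, with $D=1,2,\ldots,2^{J-1}$. Their starting times $t_0=2R(D-1)$ are deterministic. Call a seed \emph{good} if it satisfies two conditions. First, it lies outside $\mathcal B(D,j)$ for each of these $D$ and for every $D$-accurate $j$. Second, $\max_r\|\omega_r\|\le\bar\omega\doteq M\sqrt{2R/\beta}$.

The first condition fails with probability at most $2JM^2\kappa^{-R}\le\beta/2$. Since $\mathbb E\sum_r\|\omega_r\|^2=RM^2$, the second fails with probability at most $\beta/2$. Neither involves the disturbance. The first covers all accurate $j$, so it does not matter that the index actually used depends on the seed and on the disturbance.

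Fix a good seed and any admissible disturbance. The initial scenario is $1$-accurate. By Proposition~\ref{P:double}~a) and induction, the scenario used with window $D$ is $D$-accurate, and the final one is $2^J$-accurate, with $2^J\ge4\kappa^4$.\\
\textbf{Proof of statement (a).} By Proposition~\ref{P:double}~b), each experiment multiplies $s$ by at most
\[
Q\doteq(4\kappa^4)^{2R}(9+40\bar\omega/\varepsilon)\kappa^4 .
\]
In step 3), Lemma~\ref{L:loop}~b) applies with $\rho=1$ and $v=0$. Hence $\|\xi_t\|\le9\kappa^4Q^J\bar w$ for all $t$. Now $4\kappa^4\le\kappa^6$, $J\le7\log_2\kappa$, and $R\le\kappa^R\le4\kappa JM^2/\beta$. Thus $Q$ is at most a fixed power of $\kappa M/\beta\ge2$, and $9\kappa^4Q^J\le G$ for a suitable absolute $c$.\\
\textbf{Proof of statement (b).} The experiments last $2R(2^J-1)<16\kappa^4R$ steps in total. For the final law, Lemma~\ref{L:loop}~a) with $\rho=1$ gives $\|X\|\le4\kappa^3$ and $\|Y\|\le4\kappa$. We have $\xi=Xw+Y(C_j\xi)$, and $C_j\xi$ has finite support. Since the series defining $\|X\|$ and $\|Y\|$ converge, the second term tends to zero, and the first has upper limit at most $\|X\|\limsup_t\|w_t\|$ in norm.
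\end{proof}

In particular, constraints whose sets contain the balls of radius $G\bar w$ about the origin hold at all times jointly, with probability at least $1-\beta$. For time-invariant plants, the bound $\bar w$ need not be known.

\begin{corollary}\label{C:gain}(Unknown disturbance bound)
Under Assumption~\ref{A:scen}, there is a randomized controller with the following property. For every time-invariant plant satisfying Assumption~\ref{A:res}, with probability at least $1-\beta$, $\sup_t\|\xi_t\|\le2\kappa G^2\sup_t\|w_t\|$ for all bounded $w$.\fin
\end{corollary}
\begin{proof}
Keep a guess $\hat w$, initially zero, and apply $u_t=0$ while $\hat w=0$. Whenever the pair $(y_t,u_t)$ about to be produced has norm above $G\hat w$, apply $u_t=0$ instead and replace $\hat w$ by $\max\{G\hat w,\|y_t\|\}$. Then restart Algorithm~\ref{Alg} at time $t+1$, with $\bar w=\hat w$ and the \emph{same} seed.

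At each restart, all past signals are bounded by the new guess. The sets $\mathcal B(D,j)$ do not depend on $t_0$, so for a good seed the proof of Theorem~\ref{T:main}~(a) applies to every run. A guess is therefore abandoned only if $\hat w<w_\infty\doteq\sup_t\|w_t\|$. In that case (\ref{E:plant}) gives $\|y_t\|\le w_\infty+\kappa G\hat w$, so the new guess is at most $2\kappa Gw_\infty$. Finally, $\|\xi_t\|$ never exceeds $G$ times the current guess.
\end{proof}

We now return to (\ref{E:ss}), with $\theta$ distributed according to $\prob_\theta$. Fix a measurable choice of stabilizing gains $K(\theta)$, for instance the linear-quadratic ones. Let $\Theta_\kappa$ be the set of $\theta$ for which (\ref{E:kappa}) holds, and measure distances between parameters by $\|[A(\theta)-A(\theta')\;\;B(\theta)-B(\theta')]\|$.

\begin{corollary}\label{C:scen}(Randomly extracted scenarios)
Let $p,\beta\in(0,1)$. Suppose that $\nu$ disjoint measurable subsets of $\Theta_\kappa$, each of diameter at most $\varepsilon$, have total probability at least $1-(1-p)/3$. Extract
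\[
M\ge\frac{3}{1-p}\Big(\nu+\ln\frac2\beta\Big)
\]
independent scenarios from $\prob_\theta$, discard those outside $\Theta_\kappa$, and run Algorithm~\ref{Alg} with $\beta'=\beta(1-p)/6$ in place of $\beta$. Then, with probability at least $1-\beta$ over the scenarios and the seed, statements (a) and (b) of Theorem~\ref{T:main} hold, with $G=(\kappa M/\beta')^{c\log_2\kappa}$, for a set of plants $\theta$ of probability at least $p$.\fin
\end{corollary}
\begin{proof}
Call the $\nu$ subsets cells. A union of cells of probability above $(1-p)/3$ receives no scenario with probability at most $e^{-M(1-p)/3}\le e^{-\nu}\beta/2$. There are at most $2^\nu$ unions. Hence, with probability at least $1-\beta/2$, the plants that share a cell with a scenario have total probability at least $1-2(1-p)/3$. Each of them satisfies Assumption~\ref{A:res}. Given the scenarios, the expected mass of those for which the seed is not good is at most $\beta'$. By Markov's inequality, this mass exceeds $(1-p)/3$ with probability at most $\beta/2$.
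\end{proof}

\begin{remark}\label{R:g}(Relationship with scenario MPC, and number of parameters)
If the matrices in (\ref{E:ss}) are bounded and each plant is stabilizable, then finite $\kappa$ and $\nu$ exist for every $p<1$. Indeed, the sets $\Theta_\kappa$ increase to $\Theta$, and a bounded set of matrices has a finite cover. Corollary~\ref{C:scen} thus uses the first two assumptions of \cite{CaFa13}, but not the common terminal law.

Suppose, further, that $\Theta=\Theta_\kappa\subseteq[0,1]^g$ and that $\theta\mapsto[A(\theta)\;\;B(\theta)]$ is $\ell$-Lipschitz for the maximum norm, with $\ell\ge1$. Take one scenario in each occupied cube of a grid of side at most $\varepsilon/\ell$, so that $M\le\lceil\ell/\varepsilon\rceil^g$. Theorem~\ref{T:main} then applies to every $\theta\in\Theta$, with
\[
\log G=O\big(\log\kappa\,[\,g\log(\kappa\ell)+\log(1/\beta)\,]\big),
\]
whatever the shape of $\Theta$ and the values of $n$ and $m$.\fin
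\end{remark}

\section{An example with matching lower bounds}\label{S:example}
Consider a scalar unstable system with $M$ actuators,
\begin{equation}\label{E:ex}
x_{t+1}=2x_t+b\tran u_t+w_{t+1},\qquad x_0=w_0=1,\qquad b\in\bR^M,\qquad\bar w=1 .
\end{equation}
The scenarios are the unit vectors $b=e_i$, with gains $K_i=-2e_i$. By Remark~\ref{R:ss}, both $W_i$ and $W_i\inv$ have only two nonzero coefficients, of norms at most $3$ and $\sqrt5$. Assumption~\ref{A:scen} therefore holds with $\kappa=8$, for every $M$. A deterministic controller is here any family of maps $u_t=\pi_t(x_0,\ldots,x_t)$. A randomized controller is a deterministic one selected by a random seed.

\begin{theorem}\label{T:lower}(Necessity of randomization and of polynomial growth)\\
\textbf{(a)} For every $\eta\in(0,1)$ and every deterministic controller, there is a vector $b$ within distance $\eta$ of some $e_i$ such that (\ref{E:ex}), with $w_t=0$ for $t\ge1$, satisfies $x_t=2^t$ for all $t\le\eta^2M$.\\
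\textbf{(b)} Let $G\ge1$. Suppose that, for each plant $b=e_i$, a randomized controller has probability at least $1/2$ of ensuring $\sup_t\|\xi_t\|\le G$ for all disturbances with $|w_t|\le1$. Then $G^2(1+\log_2G)\ge M/2$.\fin
\end{theorem}
\begin{proof}
Given a deterministic controller, let $u_0,u_1,\ldots$ be its response to the sequence $x_t=2^t$.\\
\textbf{Proof of statement (a).} Let $N=\lfloor\eta^2M\rfloor$, and let $P$ be the orthogonal projection onto the span of $u_0,\ldots,u_{N-1}$. Since $\sum_i\|Pe_i\|^2=\operatorname{tr}P\le N$, some $i$ has $\|Pe_i\|\le\eta$. Take $b=e_i-Pe_i$. Then $b\tran u_t=0$ for $t<N$, and by induction the closed loop gives $x_t=2^t$ for $t\le N$.\\
\textbf{Proof of statement (b).} Fix the seed, and let $N=\lfloor\log_2G\rfloor+1$. Let $t_1$ be the first $t<N$ with $\|u_t\|>G$, or $t_1=N$ if there is none. At most $NG^2$ indices $i$ satisfy $|e_i\tran u_t|>1$ for some $t<t_1$. For every other $i$, the disturbance $w_{t+1}=-e_i\tran u_t$, $t<t_1$, is admissible. On the plant $b=e_i$ it produces $x_t=2^t$ up to time $t_1$, so that $\|\xi_{t_1}\|>G$. Each seed thus succeeds on at most $NG^2$ of the $M$ plants. Averaging over the seed gives $NG^2\ge M/2$.
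\end{proof}

Statement (a), with $\eta=\varepsilon$, concerns exactly the plants admitted by Theorem~\ref{T:main}, and indeed only time-invariant ones. Its order is attained by trying the laws in turn. Run $C_j$ with $v=0$, and abandon it, applying $u_t=0$, when $\|\xi_t\|$ is about to exceed $9\kappa^4s$, where $s$ is evaluated at the start of the trial. By Lemma~\ref{L:loop}~b), $C_\star$ is never abandoned. Each trial multiplies $s$ by at most $10\kappa^5$, so the transient is at most $(10\kappa^5)^M\bar w$.

Consequently, for fixed $\kappa\ge8$ and fixed $\beta\le1/2$, the best transient factor that can be guaranteed under Assumptions \ref{A:scen}--\ref{A:dist}, in the worst case over lists of $M$ scenarios, is $2^{\Theta(M)}$ for deterministic controllers and $M^{\Theta(1)}$ for randomized ones. Finally, index the plants $b=e_i$ by $\Theta=\{0,1\}^g$, with $M=2^g$. This family is $\sqrt2$-Lipschitz, so statement (b) shows that the exponential dependence on $g$ in Remark~\ref{R:g} cannot be removed.

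\end{document}
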